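# On the stability of the correspondence between $F$-norms and lift zonoids

Claude

*Autonomous unpublished manuscript*

**MSC2020 subject classification:** 60E10, 60G70, 62H05, 52A21.

**Abstract.** A distribution on $\mathbb R^d$ with nonnegative, nonzero and integrable margins is determined by its $F$-norm, and also by its lift zonoid. We find how accurately the first object determines the second. Let $d\ge2$ and let the marginal means be at most 1. If two $F$-norms differ by at most $\varepsilon$ on the unit simplex, then the largest possible sup-norm Hausdorff distance between the lift zonoids is, up to absolute constants,
$$\frac1d\Big(\varepsilon\log\frac1\varepsilon\Big)^{1/d}\ \text{ for }0<\varepsilon\le e^{-d},\qquad \frac1{\log\big(2+1/(\varepsilon\log d)\big)}\ \text{ for }e^{-d}<\varepsilon\le\frac12 .$$

In particular, as $d\to\infty$, closeness of $F$-norms forces closeness of lift zonoids if and only if $\varepsilon\log d\to0$. The lower bounds come from two constructions with compact support and unit means.

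We then show that the opposite direction does not deteriorate with the dimension. Under the same normalization, lift zonoids within $\varepsilon\le1/2$ of each other have $F$-norms within $C/\log^2(1/\varepsilon)$ on the unit simplex. This order is attained once $d\ge C\log^2(1/\varepsilon)$.

## 1 Introduction

Falk and Stupfler (2018) attach to a random vector (rv) $\boldsymbol X$ with distribution function (df) $F$, whose components are nonnegative, nonzero and integrable, the *$F$-norm*
$$\|\boldsymbol x\|_F=E\max(|x_0|,|x_1|X_1,\dots,|x_d|X_d).$$
This norm determines $F$. They prove that convergence of distributions in the Wasserstein metric is equivalent to convergence of their $F$-norms, and to Hausdorff convergence of the unit spheres. They propose the positive part of the unit sphere as an alternative to the *lift zonoid* of Koshevoy and Mosler (1998), a convex body which records the expected positive parts of all affine functions of $\boldsymbol X$. We ask how much is lost when one description is exchanged for the other.

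That the descriptions are equivalent when known exactly has been observed in several settings. On the positive orthant, an $F$-norm is the support function of a max-zonoid (Molchanov, 2008), namely the lift max-zonoid of Molchanov and Schmutz (2008). In their financial interpretation, prices of options on weighted maxima determine prices of basket options, and conversely. The same fact underlies the association of max-stable and sum-stable processes (Kabluchko, 2009; Wang and Stoev, 2010); see also Molchanov, Schmutz and Stucki (2014, Proposition 7).

Less is known quantitatively. Falk and Stupfler bound differences of $F$-norms by the Wasserstein distance, and Hashorva (2025) gives related bounds for max-stable distributions. There are also stability estimates for recovering a measure from its zonoid (Bourgain and Lindenstrauss, 1988) or from its projections (see Niles-Weed and Shkrob, 2026). These lead from lift zonoids towards $F$-norms, with exponents that deteriorate as the dimension grows. We know of no earlier sharp estimate in the other direction, and of no dimension-free estimate in either.

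In Section 2 we state our main result. For marginal means at most 1, it gives the modulus of continuity of the map from $F$-norms to lift zonoids up to absolute constants, simultaneously in the accuracy and in the dimension $d\ge2$. In fixed dimension this map fails to be Hölder continuous of order $1/d$ by a logarithmic factor. In high dimension, two $F$-norms can agree within a factor $1+O(1/\log d)$ while the lift zonoids stay a fixed distance apart.

Section 3 contains the upper bound. Dividing by independent exponential variables turns maxima into sums; this is the classical max-stability of the Fréchet distribution. We let the rates of these variables be complex, and recover the lift zonoid from the boundary values of a holomorphic function. Section 4 gives two constructions which together attain the bound.

In Section 5 we treat the passage from lift zonoids to $F$-norms. Under the same normalization it has a modulus of continuity independent of $d$, and we determine the order of the best such modulus.

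## 2 Comparing the two descriptions

### 2.1 Definitions and basic properties

Throughout, $\boldsymbol X$ and $\boldsymbol Y$ are rvs on $\mathbb R^d$ with dfs $F$ and $G$, subject to the condition

$(\mathcal H_1)$ Every component is almost surely nonnegative, with expectation in $(0,1]$.

Any two distributions having $F$-norms satisfy this after a common rescaling of the axes. We put $X_0=Y_0=1$. Operations on vectors are componentwise, and $\|\mu\|$ is the total variation norm of a signed measure $\mu$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line.

Integrating tail probabilities (Falk and Stupfler, 2018, Lemma 2.3) gives, for $\boldsymbol x\ge\boldsymbol 0$ and with $t/0=\infty$,
$$\|\boldsymbol x\|_F-\|\boldsymbol x\|_G=\int_{x_0}^\infty (G-F)(t/x_1,\dots,t/x_d)\,dt.\tag{1}$$

The lift zonoid of $F$ is the compact convex subset of $\mathbb R^{d+1}$ with support function $h_F(\boldsymbol u)=E\big(\sum_{j=0}^du_jX_j\big)_+$. The sup-norm Hausdorff distance between two lift zonoids is thus
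$$d_Z(F,G):=\sup_{\|\boldsymbol u\|_1=1}|h_F(\boldsymbol u)-h_G(\boldsymbol u)|.$$
For $F$-norms we use the uniform distance between their Pickands dependence functions,
$$d_A(F,G):=\sup_{\|\boldsymbol x\|_1=1}\big|\|\boldsymbol x\|_F-\|\boldsymbol x\|_G\big|.$$
Both distances are at most 1.

We also let $S_F^+=\{\boldsymbol x\ge\boldsymbol 0:\|\boldsymbol x\|_F=1\}$, and write $d_S(F,G)$ for the Hausdorff distance between $S_F^+$ and $S_G^+$ measured in $\|\cdot\|_F$. This quantity, which is not symmetric in $F$ and $G$, is the one Falk and Stupfler use to prove their Theorem 6.2.

**Lemma 2.1.** *Under $(\mathcal H_1)$,*
$$d_A(F,G)\le d_S(F,G)=\sup_{\boldsymbol x\ne\boldsymbol 0}\left|\frac{\|\boldsymbol x\|_F}{\|\boldsymbol x\|_G}-1\right|.$$

*Proof.* The $\|\cdot\|_F$-distance from $\boldsymbol x\in S_G^+$ to $S_F^+$ is $|\|\boldsymbol x\|_F-1|$, and the supremum of these numbers is the right-hand side. A point $\boldsymbol x\in S_F^+$ is at distance $|1-\|\boldsymbol x\|_F/\|\boldsymbol x\|_G|$ from $\boldsymbol x/\|\boldsymbol x\|_G\in S_G^+$. This proves the equality. The inequality follows from $\|\cdot\|_G\le\|\cdot\|_1$. ∎

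Appending a component equal to 1 to both rvs only replaces $|x_0|$ by $\max(|x_0|,|x_{d+1}|)$, and $u_0$ by $u_0+u_{d+1}$. It leaves all three distances unchanged, so an example in one dimension is an example in every higher dimension.

**Example 2.1** (The univariate case). If $d=1$, the identity $\max(a,b)=a+(b-a)_+$ gives $d_A\le d_Z\le2d_A$. The two descriptions are then equivalent up to a constant factor.

### 2.2 The modulus of continuity

For $d\ge2$, define
$$\omega_d(\varepsilon):=\begin{cases}\dfrac1d\Big(\varepsilon\log\dfrac1\varepsilon\Big)^{1/d}&\text{if }0<\varepsilon\le e^{-d},\\[10pt] \Big[\log\Big(2+\dfrac1{\varepsilon\log d}\Big)\Big]^{-1}&\text{if }e^{-d}<\varepsilon\le 1/2.\end{cases}$$

**Theorem 2.2.** *Let $d\ge2$ and $0<\varepsilon\le1/2$.*

*(i) If $F,G$ satisfy $(\mathcal H_1)$ and $d_A(F,G)\le\varepsilon$, then $d_Z(F,G)\le C\,\omega_d(\varepsilon)$.*

*(ii) There are compactly supported $F,G$ on $[0,\infty)^d$, with unit means, such that $d_S(F,G)\le\varepsilon$ and $d_Z(F,G)\ge c\,\omega_d(\varepsilon)$.*

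By Lemma 2.1, $\omega_d$ is therefore the exact order whether the $F$-norms are compared by $d_A$ or by $d_S$.

**Corollary 2.3.** *(i) Fix $d\ge2$ and any norm on $\mathbb R^{d+1}$ defining the Hausdorff distance. Among nonnegative distributions with unit means whose sets $S_F^+$ and $S_G^+$ are within $\varepsilon$, the largest distance between lift zonoids has order $(\varepsilon\log(1/\varepsilon))^{1/d}$ as $\varepsilon\downarrow0$. The constants here depend on $d$ and the norm.*

*(ii) Let $\varepsilon_d\in(0,1/2]$. The supremum of $d_Z(F,G)$, over pairs on $\mathbb R^d$ satisfying $(\mathcal H_1)$ and $d_A(F,G)\le\varepsilon_d$, tends to 0 as $d\to\infty$ if and only if $\varepsilon_d\log d\to0$. The same holds with $d_S$ in place of $d_A$.*

*Proof.* For unit means, $\|\cdot\|_\infty\le\|\cdot\|_F\le\|\cdot\|_1$, so (i) follows from the equivalence of norms. Part (ii) is read off the definition of $\omega_d$. ∎

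Since $d_Z$ is bounded by the Wasserstein distance, Theorem 2.2(ii) also limits every quantitative version of the convergence theorems of Falk and Stupfler.

## 3 From $F$-norms to lift zonoids

In this section $d\ge2$ and $d_A(F,G)\le\varepsilon\le1/2$. We put
$$\eta:=\varepsilon\log(d/\varepsilon)\ge\varepsilon .$$
Fix $\boldsymbol u$ with $\|\boldsymbol u\|_1=1$. Write $u_j=\sigma_jw_j$ with $\sigma_j=\pm1$ and $w_j\ge0$, and let $I_\pm=\{j:\sigma_j=\pm1\}$. Set
$$U=\sum_{j\in I_+}w_jX_j,\qquad V=\sum_{j\in I_-}w_jX_j,$$
and define $U',V'$ in the same way from $\boldsymbol Y$. Consider
$$g(t):=E\min(e^tU,e^{-t}V)-E\min(e^tU',e^{-t}V'),\qquad t\in\mathbb R.$$
The function $t\mapsto\min(e^tU,e^{-t}V)$ is Lipschitz with constant $\sqrt{UV}\le(U+V)/2$. Hence $g$ is 1-Lipschitz.

Evaluating the $F$-norms at unit vectors shows that $|EX_j-EY_j|\le\varepsilon$. Since $(U-V)_+=U-\min(U,V)$, we get
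$$|h_F(\boldsymbol u)-h_G(\boldsymbol u)|\le\varepsilon+|g(0)|.\tag{2}$$

For complex $p,q$ with nonnegative real parts, let
$$J(p,q):=\int_0^\infty(1-e^{-rp})(1-e^{-rq})\,\frac{dr}{r^2}.$$
On the strip $|\operatorname{Im}z|\le\pi/2$, define
$$\Phi(z):=EJ(e^zU,e^{-z}V)-EJ(e^zU',e^{-z}V').$$
The next two lemmas show that $\Phi$ gives $g$ on the boundary of the strip, and is controlled by the $F$-norms in the interior.

**Lemma 3.1.** *The function $\Phi$ is bounded and continuous on the strip, and holomorphic in its interior. For real $t$, $\operatorname{Re}\Phi(t+i\pi/2)=\pi g(t)$.*

*Proof.* We have $|1-e^{-rp}|\le\min(2,r|p|)$. The Cauchy–Schwarz inequality then gives
$$\int_0^\infty\min(2,r|p|)\min(2,r|q|)\,\frac{dr}{r^2}\le4\sqrt{|pq|}.\tag{3}$$
Thus $|\Phi|\le4$, and continuity and holomorphy follow by dominated convergence. For $a,b\ge0$,
$$\operatorname{Re}\big[(1-e^{-ira})(1-e^{irb})\big]=(1-\cos ra)+(1-\cos rb)-(1-\cos r(a-b)).$$
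Using
$$\int_0^\infty\frac{1-\cos ra}{r^2}\,dr=\frac\pi2|a|,\tag{4}$$
we find $\operatorname{Re}J(ia,-ib)=\pi\min(a,b)$. ∎

**Lemma 3.2.** *For real $t$ and $|\theta|<\pi/2$,*
$$|\Phi(t)|\le Ce^{|t|}\eta\qquad\text{and}\qquad|\Phi(t+i\theta)|\le Ce^{|t|}\,d\,\eta\,(\cos\theta)^{1-d}.$$

*Proof.* We first express $\Phi$ through the $F$-norms. For $\boldsymbol y\in[0,\infty)^{d+1}$, with empty maxima read as 0, let
$$m(\boldsymbol y):=\min\Big(\max_{j\in I_+}y_j,\max_{j\in I_-}y_j\Big)=\max_{j\in I_+}y_j+\max_{j\in I_-}y_j-\max_jy_j .$$
For $\boldsymbol x\ge\boldsymbol 0$, put $\Gamma(\boldsymbol x):=Em\big((x_jX_j)_j\big)-Em\big((x_jY_j)_j\big)$. The two expressions for $m$ give
$$|\Gamma(\boldsymbol x)|\le\sum_{l\ne j}x_l\ \text{ for every }j,\qquad|\Gamma(\boldsymbol x)|\le2\varepsilon\|\boldsymbol x\|_1.\tag{5}$$

For $\boldsymbol s\in(0,\infty)^{d+1}$,
$$m(\boldsymbol y/\boldsymbol s)=\int_0^\infty\Big(1-\prod_{j\in I_+}\mathbf 1_{\{s_j\ge ry_j\}}\Big)\Big(1-\prod_{j\in I_-}\mathbf 1_{\{s_j\ge ry_j\}}\Big)\frac{dr}{r^2}.$$
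Therefore, whenever all $\operatorname{Re}a_j>0$,
$$\int m(\boldsymbol y/\boldsymbol s)\prod_ja_je^{-a_js_j}\,d\boldsymbol s=J\Big(\sum_{j\in I_+}a_jy_j,\sum_{j\in I_-}a_jy_j\Big).$$
The case of real $a_j$, together with (3), justifies the use of Fubini's theorem here and when taking expectations. Choose $a_j=e^{i\sigma_j\theta}$ and $v_j=e^{\sigma_jt}w_j$. Taking $y_j=v_jX_j$ and then $y_j=v_jY_j$, we obtain
$$\Phi(t+i\theta)=\int\Gamma(\boldsymbol v/\boldsymbol s)\prod_ja_je^{-a_js_j}\,d\boldsymbol s .$$

Let $\xi_0,\dots,\xi_d$ be independent unit exponential variables. The function $f(\boldsymbol s)=\Gamma(\boldsymbol v/\boldsymbol s)$ is homogeneous of degree $-1$, so
$$\int f(\boldsymbol s)e^{-\sum a_js_j}\,d\boldsymbol s=E\Big[f(\boldsymbol\xi)\Big(\frac{\sum\xi_j}{\sum a_j\xi_j}\Big)^{d}\Big].$$
Indeed, after integration along rays, both sides equal $(d-1)!\int f(\boldsymbol p)(\sum a_jp_j)^{-d}\,dp_1\cdots dp_d$ over the unit simplex.

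Put $B=\sum\sigma_j\xi_j/\sum\xi_j\in[-1,1]$ and $\kappa=\cos\theta$. Then
$$\frac{|\sum a_j\xi_j|}{\sum\xi_j}=|\cos\theta+iB\sin\theta|\ge\max(\kappa,|B|).$$

Next let $\tau=\varepsilon^2/d^4$. We claim that $|f(\boldsymbol s)|\le e^{|t|}H(\boldsymbol s)$, where
$$H(\boldsymbol s):=2\varepsilon\sum_j\frac{w_j}{s_j}\mathbf 1_{\{s_j>\tau\}}+\sum_{j\ne l}\frac{\mathbf 1_{\{s_j\le\tau\}}}{\sqrt{s_js_l}}.$$
If all coordinates of $\boldsymbol s$ exceed $\tau$, this is the second bound in (5). Otherwise, let $s_j\le s_l$ be the two smallest coordinates. The first bound in (5) gives $|f(\boldsymbol s)|\le e^{|t|}/s_l\le e^{|t|}/\sqrt{s_js_l}$, which proves the claim. Altogether,
$$|\Phi(t+i\theta)|\le e^{|t|}\,E\big[H(\boldsymbol\xi)\max(\kappa,|B|)^{-d}\big].\tag{6}$$

Integrating term by term, we see that $EH(\boldsymbol\xi)$ and each $E[\xi_lH(\boldsymbol\xi)]$ are at most
$$2\varepsilon\big(1+\log(1/\tau)\big)+2d(d+1)\sqrt{\pi\tau}\le C\eta.\tag{7}$$
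Taking $\theta=0$ in (6) proves the first assertion.

For the second assertion, fix $l$, condition on all variables except $\xi_l$, and let $R=\sum_{j\ne l}\xi_j$. If $|B|\le r\le1/2$, then $\xi_l\le3R$, and so $|\sum\sigma_j\xi_j|\le4Rr$. This confines $\xi_l$ to an interval of length $8Rr$. The conditional probability of $|B|\le r$ is therefore at most $(2+8R)r$, for all $r>0$. Since
$$\max(\kappa,|B|)^{-d}\le\kappa^{2-d}\int_\kappa^\infty\frac2{r^3}\mathbf 1_{\{|B|\le r\}}\,dr,$$
the conditional expectation of the left-hand side is at most $16(1+R)\kappa^{1-d}$.

Each summand of $H$ involves at most two of the $d+1\ge3$ variables. We may thus integrate it first over a variable $\xi_l$ that it does not involve. By (7), the expectation in (6) is at most
$$16\kappa^{1-d}E\big[(1+\|\boldsymbol\xi\|_1)H(\boldsymbol\xi)\big]\le Cd\,\eta\,\kappa^{1-d}.\qquad∎$$

*Proof of Theorem 2.2(i).* For $\lambda\ge1$, consider the entire function
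$$K(z):=\lambda\Big(\frac{\sin\lambda z}{\lambda z}\Big)^4e^{-z^2}.$$
On the real line, $K\ge0$, $\int K\ge c$ and $\int|t|K(t)\,dt\le C/\lambda$. For $0<\delta\le\pi/2$,
$$|K(t-i\delta)|\le C\lambda e^{4\lambda\delta}\min(1,|\lambda t|^{-4})e^{-t^2},$$
so $\int e^{|t|}|K(t-i\delta)|\,dt\le Ce^{4\lambda\delta}$. By Lemma 3.1 and Cauchy's theorem,
$$\pi\int K(t)g(t)\,dt=\operatorname{Re}\int K(t-i\delta)\,\Phi\big(t+i(\pi/2-\delta)\big)\,dt .$$
As $g$ is 1-Lipschitz, $|g(0)|\le C/\lambda+C|\int Kg|$. We apply (2) and Lemma 3.2, first with $\delta=\pi/2$ and then with $\delta\le1$, and take the supremum over $\boldsymbol u$. This gives
$$d_Z(F,G)\le C\big(\lambda^{-1}+e^{2\pi\lambda}\eta\big),\tag{8}$$
$$d_Z(F,G)\le C\big(\lambda^{-1}+e^{4\lambda\delta}\,d\,\eta\,(2/\delta)^{d-1}\big),\qquad0<\delta\le1.\tag{9}$$

Take $\lambda=\log(1/\eta)/(4\pi)$ in (8) if this number is at least 1, and use $d_Z\le1$ otherwise. We get $d_Z\le C/\log(2+1/\eta)$. Put $\beta=\varepsilon\log d$. If $\beta\le1$, then $\eta\le\beta+\sqrt\varepsilon\le3\sqrt\beta$, and hence
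$$d_Z(F,G)\le\frac C{\log(2+1/\beta)}.\tag{10}$$
For $\beta>1$ this bound is trivial. The case $\varepsilon>e^{-d}$ is settled.

Now let $\varepsilon\le e^{-d}$, so that $\eta\le2\varepsilon\log(1/\varepsilon)$. With $\delta:=e^6\eta^{1/d}$, it suffices to prove $d_Z\le C\delta/d$. If $\delta>1$, this follows from (10), because $\beta\le e^{-d/2}$. If $\delta\le1$, take $\lambda=d/\delta$ in (9) to find
$$d_Z(F,G)\le C\Big(\frac\delta d+d\,\delta\,(2e^{-2})^d\Big)\le\frac{C\delta}d.\qquad∎$$

## 4 Close $F$-norms with distant lift zonoids

The number $\eta$ is the sum of $\varepsilon\log(1/\varepsilon)$ and $\varepsilon\log d$. We show that each term is needed. In both constructions, a difference between the distributions is spread over many scales. A single value of $h_F-h_G$ adds up the contributions of all scales, whereas each value of the $F$-norm difference is divided by the number of scales.

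### 4.1 Oscillations near a face of the orthant

**Proposition 4.1.** *Let $k\ge2$ and $0<\varepsilon\le1/2$. There are distributions $F,G$ on $[0,2]^k$, with unit means, such that*
$$d_S(F,G)\le\varepsilon\qquad\text{and}\qquad d_Z(F,G)\ge\frac ck\Big(\varepsilon\log\frac e\varepsilon\Big)^{1/k}.$$

*Proof.* Fix once and for all a smooth probability density $\phi$ on $\mathbb R$ supported in $[1,2]$. Then $W(t):=\int\phi(r)\cos(rt)\,dr$ is a Schwartz function with $W(0)=1$. For $0<\delta\le1/2$, let $L=\lfloor\log_2(1/\delta)\rfloor$ and
$$\psi(y):=\frac1L\sum_{l=1}^L2^l\phi(2^ly).$$
This is a smooth probability density supported in $(0,1]$. Its summands have nonoverlapping supports, so
$$\psi(y)+y|\psi'(y)|\le\frac C{Ly}\quad(y>0),\qquad\int|\psi'|\le\frac C\delta.\tag{11}$$
For $b\in\mathbb R$, let $\mu_b$ be the signed measure on $[0,2]^k$ with density
$$\delta^2\,\frac{\partial^2}{\partial y_1\partial y_2}\Big[W\Big(\frac{y_1+\dots+y_k-b}\delta\Big)\psi(y_1)\phi(y_2)\Big]\prod_{j=3}^k\mathbf 1_{[0,1]}(y_j).$$
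It annihilates every function that does not depend on $y_1$, and every function that does not depend on $y_2$. In particular, it has zero mass and zero first moments.

Let $p$ be the convolution of $\psi$, $\phi$ and $k-2$ uniform densities on $[0,1]$. It is a continuous probability density supported in $[0,k+1]$. Integrating by parts in $y_1$, and then integrating in $y_2$, gives
$$\int(y_1+\dots+y_k-b)_+\,d\mu_b=\delta^2p(b).\tag{12}$$
Expanding the derivative and integrating first in $b$ gives
$$\int_{\mathbb R}\|\mu_b\|\,db\le C\delta\Big(1+\delta\int|\psi'|\Big)\Big(1+\delta\int|\phi'|\Big)\le C\delta .$$
The function $b\mapsto\|\mu_b\|/\delta+1/k$ thus has integral at most $C$ over $[0,k+1]$, while $p$ has integral 1. We can therefore fix $b\in[0,k+1]$ such that
$$\delta\,p(b)\ge cM,\qquad\text{where }M:=2\big(\|\mu_b\|+\delta/k\big).$$

The positive and negative parts of $\mu_b/M$ have the same mass, which is at most $1/4$. They also have the same first moments, each at most $1/2$. Add one common atom to both, so as to make the mass and all the means equal to 1. This atom lies in $[1/2,4/3]^k$. Call the resulting distributions $F$ and $G$. Using (12) and $\boldsymbol u=(-b,1,\dots,1)$, we get
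$$d_Z(F,G)\ge\frac{\delta^2p(b)}{(2k+1)M}\ge\frac{c\,\delta}k.\tag{13}$$

We turn to the $F$-norms. For $\boldsymbol y\ge\boldsymbol 0$, the df of $\mu_b$ is
$$D(\boldsymbol y)=\delta^2\psi(y_1)\phi(y_2)\operatorname{Re}\int\phi(r)\,e^{ir(y_1+y_2-b)/\delta}\prod_{j=3}^k\frac{e^{ir\min(y_j,1)/\delta}-1}{ir/\delta}\,dr .$$
Let $\boldsymbol x\ge\boldsymbol 0$. If $x_1x_2=0$, the integrand in (1) vanishes. Otherwise, put $a(t)=\psi(t/x_1)\phi(t/x_2)$. This function is supported in $[x_2,2x_2]$, and (11) yields
$$\sup|a|+\int|a'|\le\frac{Cx_1}{Lx_2}.$$
Expand the product in $D(t/x_1,\dots,t/x_k)$. For each $r\in[1,2]$ we obtain $2^{k-2}$ terms $a(t)e^{ir\vartheta_S(t)/\delta}$, with coefficients of modulus at most $\delta^k$, where
$$\vartheta_S(t)=\frac t{x_1}+\frac t{x_2}-b+\sum_{j\in S}\min(t/x_j,1),\qquad S\subset\{3,\dots,k\}.$$
Each $\vartheta_S$ is piecewise linear on $(0,\infty)$, with at most $k$ pieces and slopes at least $1/x_2$. One integration by parts on each piece gives
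$$\Big|\int_{x_0}^\infty a(t)e^{ir\vartheta_S(t)/\delta}\,dt\Big|\le\frac{Ck\,\delta\,x_1}L .$$
Since $M\ge\delta/k$ and $x_1\le\|\boldsymbol x\|_G$, formula (1) and Lemma 2.1 imply
$$d_S(F,G)\le\frac{Ck^22^k\delta^k}L\le\frac{(C_0\delta)^k}{\log(1/\delta)}$$
for an absolute constant $C_0\ge2$.

Finally, put $\Lambda=\log(e/\varepsilon)$ and choose $\delta=(\varepsilon\Lambda)^{1/k}/(2C_0)\le1/4$. Then
$$\log\frac1\delta\ge1+\frac{\Lambda-1-\log\Lambda}k\ge\frac\Lambda{2k}.$$
Hence $d_S(F,G)\le2k\,2^{-k}\varepsilon\le\varepsilon$, and (13) is the required lower bound. ∎

### 4.2 Sparse exchangeable vectors

Our second construction uses mixing distributions with matching moments. This device is familiar from lower bounds in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), and the following lemma is standard.

**Lemma 4.2.** *Let $f$ be continuous on a compact interval $I$, at uniform distance $\gamma>0$ from the polynomials of degree at most $n$. There are $I$-valued random variables $T,T'$, with the same first $n$ moments, such that $Ef(T)-Ef(T')=2\gamma$.*

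*Proof.* The Hahn–Banach and Riesz theorems give a signed measure of norm 1 which annihilates these polynomials and integrates $f$ to $\gamma$. Its positive and negative parts have mass $1/2$. Multiply them by 2. ∎

**Proposition 4.3.** *Let $d\ge16$ and $n\ge1$. There are compactly supported exchangeable distributions $F,G$ on $[0,\infty)^d$, with unit means, such that*
$$d_S(F,G)\le\frac{8\cdot2^{-n}}{\log d}\qquad\text{and}\qquad d_Z(F,G)\ge\frac cn-d^{-1/4}.$$

*Proof.* By a theorem of Bernstein (1914), the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $n$ is at least $c/n$. Apply Lemma 4.2, divide by 2 and multiply by an independent random sign. This gives symmetric $T,T'\in[-1/2,1/2]$ with the same first $n$ moments and
$$E(T_+)-E(T'_+)\ge c/n .$$

Let $R$ be independent of $T$, with density $1/(\ell r)$ on $[d^{-1/2},1/2]$. Here $\ell=\log(\sqrt d/2)\ge\frac14\log d$. Given $(R,T)$, let $X_1,\dots,X_d$ be independent, each equal to $1/R$ with probability $R(1+T)$ and to 0 otherwise. Define $\boldsymbol Y$ likewise from $T'$. Both rvs have unit means. Denote their dfs by $F_1$ and $G_1$.

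The average $\overline X$ of $X_1,\dots,X_d$ has conditional mean $1+T$ and conditional variance at most $(1+T)/(dR)$. Thus $E|\overline X-1-T|\le d^{-1/4}$, and similarly for $\boldsymbol Y$. The choice $\boldsymbol u=\frac12(-1,1/d,\dots,1/d)$ gives
$$d_Z(F_1,G_1)\ge c/n-d^{-1/4}.$$

Now let $\boldsymbol x\ge\boldsymbol 0$ and $N(s)=\#\{j\ge1:x_j>s\}$. Given $R=r$ and $T$, the probability that $x_jX_j\le t$ for all $j\ge1$ is $(1-r-rT)^{N(rt)}$. Expand this in powers of $T$, use the matching moments, and substitute $s=rt$ in (1). We obtain
$$\big|\|\boldsymbol x\|_{F_1}-\|\boldsymbol x\|_{G_1}\big|\le\frac2\ell\int_0^\infty\sum_{n<j\le N(s)}2^{-j}\binom{N(s)}j\int_0^1r^{j-2}(1-r)^{N(s)-j}\,dr\,ds .$$
For $2\le j\le N$, the beta integral gives
$$\binom Nj\int_0^1r^{j-2}(1-r)^{N-j}\,dr=\frac N{j(j-1)}.$$
Since $\int_0^\infty N(s)\,ds\le\|\boldsymbol x\|_1$, it follows that $d_A(F_1,G_1)\le2^{-n}/\ell$.

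To pass to $d_S$, let $F_0$ be the df of a uniformly random permutation of $(d,0,\dots,0)$. Then
$$\|\boldsymbol x\|_{F_0}\ge\max\Big(|x_0|,\sum_{j\ge1}|x_j|\Big)\ge\frac{\|\boldsymbol x\|_1}2 .$$
Put $F=(F_0+F_1)/2$ and $G=(F_0+G_1)/2$. This halves $d_A$ and $d_Z$, and ensures that $\|\cdot\|_G\ge\|\cdot\|_1/4$. Lemma 2.1 gives $d_S(F,G)\le2\cdot2^{-n}/\ell$, as required. ∎

**Example 4.1** (The threshold $1/\log d$). For $n=1$ one can take $T=\pm1/2$ with equal probabilities, and $T'=0$. As $d\to\infty$, the average of the components tends to 1 under $G_1$. Under $F_1$ it tends in distribution to a variable uniform on $\{1/2,3/2\}$. Nevertheless, the two $F$-norms differ by at most $2/\log d$ on the whole unit simplex.

*Proof of Theorem 2.2(ii).* For $\varepsilon\le e^{-d}$, use Proposition 4.1 with $k=d$.

Let $\varepsilon>e^{-d}$ and $\beta=\varepsilon\log d$, and let $d_0\ge16$ be a large absolute constant.

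Suppose first that $d>d_0$ and $\varepsilon>(\log d)^{-2}$. Then $\omega_d(\varepsilon)\ge1/\log(2+\log d)$. Apply Proposition 4.3 with $n=\lceil\log_2(2+8/\beta)\rceil\le C/\omega_d(\varepsilon)$. We get $d_S\le\varepsilon$ and $d_Z\ge c\,\omega_d(\varepsilon)-d^{-1/4}$. If $d_0$ is large enough, the last term is at most half the first.

In the remaining cases $\beta\le C\sqrt\varepsilon$, so $\omega_d(\varepsilon)\le C/\log(1/\varepsilon)$. Apply Proposition 4.1 with $k=\max(2,\lceil\log(1/\varepsilon)\rceil)\le d$, and append $d-k$ components equal to 1. Since $\varepsilon^{1/k}\ge1/e$, this gives $d_S\le\varepsilon$ and $d_Z\ge c/\log(1/\varepsilon)$. ∎

## 5 From lift zonoids to $F$-norms

Corollary 2.3 rules out a dimension-free modulus for the passage from $F$-norms to lift zonoids. The opposite passage does have one.

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$.*

*(i) In every dimension, if $F,G$ satisfy $(\mathcal H_1)$ and $d_Z(F,G)\le\varepsilon$, then $d_A(F,G)\le C/\log^2(1/\varepsilon)$.*

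*(ii) If $d\ge C\log^2(1/\varepsilon)$, there are $F,G$ on $[0,2]^d$, with unit means, such that $d_Z(F,G)\le\varepsilon$ and $d_A(F,G)\ge c/\log^2(1/\varepsilon)$.*

We make no claim of optimality in lower dimensions. The proof approximates a maximum by functions of linear forms, a problem studied for neural networks by Safran, Reichman and Valiant (2023). The square on the logarithm has the same origin as the square root in the approximate degree of the OR function (Nisan and Szegedy, 1994). We borrow their use of Chebyshev polynomials and of Markov's inequality. In part (ii), the passage from polynomial degree to an exponential bound is in the spirit of Sherstov (2011).

**Lemma 5.2.** *Let $n\ge2$ be an integer and $0<\varepsilon\le1$. Let $\nu$ be a signed measure on the simplex $\{\boldsymbol p\in[0,1]^{n^4}:\sum p_l=1\}$. Suppose that $\|\nu\|\le2$ and $|\int\langle\boldsymbol v,\boldsymbol p\rangle_+\,d\nu|\le\varepsilon\|\boldsymbol v\|_\infty$ for all $\boldsymbol v$. Then*
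$$\Big|\int\|\boldsymbol p\|_\infty\,d\nu\Big|\le Cn^{-2}+e^{Cn}\varepsilon^{1/3}.$$

*Proof.* Put $M=\varepsilon^{-1/3}$. For $|s|\le M$, Taylor's formula reads
$$\cos s=\cos M+(s+M)\sin M-\int_{-M}^M(s-b)_+\cos b\,db .$$
On the simplex, $1=\langle\boldsymbol 1,\boldsymbol p\rangle$, so the assumption applies to every term when $s=\langle\boldsymbol v,\boldsymbol p\rangle$. Thus
$$\Big|\int\cos\langle\boldsymbol v,\boldsymbol p\rangle\,d\nu\Big|\le7\varepsilon M^2\qquad\text{if }\|\boldsymbol v\|_\infty\le M.\tag{14}$$

Let $w=n^{-2}$. For $t\in[w,1]$, define
$$\rho_t(s):=\min(|s|,t+w)-\min(|s|,t),\qquad R_t(\boldsymbol p):=\sum_l\rho_t(p_l).$$
By (4) and the product formula for cosines,
$$2|s|+\rho_t(s)=\frac2\pi\int_0^\infty(1-\cos sr)\,\frac{2+\cos tr-\cos(t+w)r}{r^2}\,dr .$$
The last numerator is nonnegative. By the Lévy–Khintchine formula, for each integer $j\ge0$ the function $\exp(-j(2|s|+\rho_t(s)))$ is the characteristic function of a symmetric variable $\zeta$. It is at least $1-3j|s|$, so the standard truncation inequality gives $P(|\zeta|>M)\le6j/M$.

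A vector $\boldsymbol\zeta$ of $n^4$ independent copies of $\zeta$ satisfies $E\cos\langle\boldsymbol\zeta,\boldsymbol p\rangle=e^{-2j}e^{-jR_t(\boldsymbol p)}$ on the simplex. Using (14) when $\|\boldsymbol\zeta\|_\infty\le M$, and $\|\nu\|\le2$ otherwise, we get
$$\Big|\int e^{-jR_t}\,d\nu\Big|\le e^{2j}\Big(7\varepsilon M^2+\frac{12jn^4}M\Big)\le Cn^4e^{3j}\varepsilon^{1/3}.\tag{15}$$

Set $Z_t:=(t/w)(1-e^{-R_t})$. At most $1/t$ coordinates of $\boldsymbol p$ exceed $t$, so $R_t\le w/t$ and $0\le Z_t\le1$. Moreover, $Z_t=0$ if $\|\boldsymbol p\|_\infty\le t$, and $Z_t\ge t/2$ if $\|\boldsymbol p\|_\infty\ge t+w$.

Let $k=k(t)=\lceil n(w/t)^{1/4}\rceil$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, put
$$Q_t(z):=\frac{\mathsf T_k(1+t/2-z)}{\mathsf T_k(1+t/2)}.$$
Then $Q_t(0)=1$ and $|Q_t|\le1$ on $[0,1]$. On $[t/2,1]$,
$$|Q_t|\le2(1+\sqrt t)^{-k}\le2\cdot2^{-(t/w)^{1/4}}.$$
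Consequently, the function $f(\boldsymbol p):=\int_w^1\big[1-Q_t(Z_t(\boldsymbol p))\big]\,dt$ satisfies
$$\big|f(\boldsymbol p)-\|\boldsymbol p\|_\infty\big|\le2w+2\int_w^12^{-(t/w)^{1/4}}\,dt\le Cw .$$

By the Chebyshev recurrence, the absolute values of the coefficients of $Q_t$ sum to at most $6^k$. Hence $1-Q_t(Z_t)$ is a polynomial of degree $k$ in $e^{-R_t}$ for which the corresponding sum is at most $(Ct/w)^k$. Finally, $k\le2n(w/t)^{1/4}$, so $k\log(Ct/w)\le Cn$ uniformly in $t$. Now (15) gives $|\int f\,d\nu|\le e^{Cn}\varepsilon^{1/3}$, which completes the proof. ∎

*Proof of Theorem 5.1(i).* We reduce the dimension by merging coordinates at random, as in the count-min sketch of Cormode and Muthukrishnan (2005). Let $n\ge2$, and let $\chi$ be a uniformly random map from $\{0,\dots,d\}$ to $\{1,\dots,n^4\}$. For $\boldsymbol y\ge\boldsymbol 0$, put $y^\chi_l=\sum_{\chi(j)=l}y_j$. Then $\|\boldsymbol y^\chi\|_\infty\ge\|\boldsymbol y\|_\infty$, and squaring the largest coordinate of $\boldsymbol y^\chi$ gives
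$$\big(\|\boldsymbol y^\chi\|_\infty-\|\boldsymbol y\|_\infty\big)^2\le\|\boldsymbol y^\chi\|_\infty^2-\|\boldsymbol y\|_\infty\|\boldsymbol y^\chi\|_\infty\le\sum_{j\ne j'}y_jy_{j'}\mathbf 1_{\{\chi(j)=\chi(j')\}}.$$
The mean over $\chi$ of $\|\boldsymbol y^\chi\|_\infty-\|\boldsymbol y\|_\infty$ is therefore at most $\|\boldsymbol y\|_1/n^2$.

Fix $\boldsymbol x\ge\boldsymbol 0$ with $\|\boldsymbol x\|_1=1$, and let $\boldsymbol A=(x_jX_j)_{0\le j\le d}$ and $\boldsymbol B=(x_jY_j)_{0\le j\le d}$. For each $\chi$, define a signed measure $\nu_\chi$ on the simplex by
$$\int f\,d\nu_\chi=E\Big[\|\boldsymbol A\|_1f\Big(\frac{\boldsymbol A^\chi}{\|\boldsymbol A\|_1}\Big)\Big]-E\Big[\|\boldsymbol B\|_1f\Big(\frac{\boldsymbol B^\chi}{\|\boldsymbol B\|_1}\Big)\Big],$$
where zero vectors contribute 0. We have $\|\nu_\chi\|\le2$. Also $\int\langle\boldsymbol v,\boldsymbol p\rangle_+\,d\nu_\chi=h_F(\boldsymbol u)-h_G(\boldsymbol u)$ with $u_j=v_{\chi(j)}x_j$, and $\|\boldsymbol u\|_1\le\|\boldsymbol v\|_\infty$. So Lemma 5.2 applies. Averaging over $\chi$ yields
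$$d_A(F,G)\le Cn^{-2}+e^{C_1n}\varepsilon^{1/3}$$
for an absolute constant $C_1$. Choose $n=\lfloor\log(1/\varepsilon)/(6C_1)\rfloor$ if this is at least 2, and use $d_A\le1$ otherwise. ∎

*Proof of Theorem 5.1(ii).* Let $P_0$ be uniform on $[1/2,3/2]$ and $P_1$ uniform on $\{0,2\}$. Both have mean 1, and their characteristic functions satisfy
$$1-|\varphi_0(s)|\ge c\min(1,s^2),\qquad|\varphi_1(s)-\varphi_0(s)|\le C\min(1,s^2).$$
There is therefore an absolute constant $r\in(0,1]$ such that
$$\big|\varphi_0(s)+z(\varphi_1(s)-\varphi_0(s))\big|\le1\qquad\text{for real }s\text{ and complex }|z|\le2r.\tag{16}$$

Let $n\ge1$, $k=\lceil13n^2/r\rceil$ and $f(t)=(1-t/2)^k$. Suppose that a polynomial $q$ of degree at most $n$ were within $1/8$ of $f$ on $[0,r]$. Then $q(0)\ge7/8$ and $q(2/k)\le1/2$, so $\max|q'|\ge3k/16$. But Markov's inequality for polynomials on $[0,r]$ gives
$$\max|q'|\le\frac{2n^2}r\max|q|\le\frac{9n^2}{4r},$$
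a contradiction. Lemma 4.2 thus provides $T,T'\in[0,r]$ with the same first $n$ moments and $Ef(T)-Ef(T')\ge1/4$.

Given $T$, let $X_1,\dots,X_k$ be independent with distribution $(1-T)P_0+TP_1$. Define $\boldsymbol Y$ likewise from $T'$. For $\boldsymbol x=(3/2,1,\dots,1)$, we have $\|\boldsymbol x\|_F=2-Ef(T)/2$, and similarly for $G$. Hence
$$d_A(F,G)\ge\frac1{8(k+2)}\ge\frac c{n^2}.$$

At any point of $\mathbb R^k$, the conditional characteristic function of $\boldsymbol X$ is a polynomial in $T$. By (16) and Cauchy's estimates, its $j$th coefficient has modulus at most $(2r)^{-j}$. The characteristic functions of $\boldsymbol X$ and $\boldsymbol Y$ therefore differ everywhere by at most $\sum_{j>n}2^{-j}=2^{-n}$.

If $\|\boldsymbol u\|_1=1$, then $\sum u_jX_j$ and $\sum u_jY_j$ lie in $[-2,2]$. On that interval, $s_+$ agrees with a fixed continuous, piecewise linear, periodic function, whose Fourier series converges absolutely. It follows that $d_Z(F,G)\le C2^{-n}$.

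Choose $n\le C\log(1/\varepsilon)$ so that this bound is at most $\varepsilon$. Then $k\le C\log^2(1/\varepsilon)$, and appending $d-k$ components equal to 1 finishes the proof. ∎

The proofs of Theorems 2.2(i) and 5.1(i) use the components $X_0$ and $Y_0$ only through $(\mathcal H_1)$. Both bounds therefore hold for the max-zonoids and zonoids of arbitrary rvs on $\mathbb R^{d+1}$ satisfying that condition. In particular they hold for $D$-norms, which correspond to unit means. They remain sharp in that class, since all our examples have unit means.

## References

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37, 1–57.

Bourgain, J. and Lindenstrauss, J. (1988). Projection bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 250–270. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

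Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 58–75.

Falk, M. and Stupfler, G. (2018). On a class of norms generated by nonnegative integrable distributions. arXiv:1808.08200.

Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

Kabluchko, Z. (2009). Spectral representations of sum- and max-stable processes. *Extremes* 12, 401–424.

Koshevoy, G. and Mosler, K. (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* 4, 377–399.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Molchanov, I. (2008). Convex geometry of max-stable distributions. *Extremes* 11, 235–259.

Molchanov, I. and Schmutz, M. (2008). Geometric extension of put-call symmetry in the multiasset setting. arXiv:0806.4506.

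Molchanov, I., Schmutz, M. and Stucki, K. (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. *Bernoulli* 20, 1210–1233.

Niles-Weed, J. and Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 301–313.

Safran, I., Reichman, D. and Valiant, P. (2023). How many neurons does it take to approximate the maximum? arXiv:2307.09212.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM J. Comput.* 40, 1969–2000.

Wang, Y. and Stoev, S. A. (2010). On the association of sum- and max-stable processes. *Statist. Probab. Lett.* 80, 480–488.
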